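# Exact Unrolling: The Quadratic Cost of Exact Likelihoods for Latent Gaussian Models with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When each data point has its own missing entries, EM for a latent Gaussian model factors one large matrix per data point. Probabilistic unrolling avoids this, at the price of Monte Carlo error and an iteration count that grows with the condition number. We ask whether that price must be paid. First, for any conditioning and polynomially many data points, the exact likelihood and gradient of a dense $D$-dimensional model cost $O(D^{2+\varepsilon})$ arithmetic operations per data point. This is below every known bound for one inversion. Second, under the $k$-cycle hypothesis, the likelihood of a single stationary time series requires essentially quadratic time at high precision. This holds with one parameter, condition number at most 2, and entries missing completely at random, although complete data need only near-linear time. Third, in the same model, the missingness pattern alone encodes arbitrary bounded-degree $\pm1$ least-squares problems, nearly preserving their size and condition number.

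## 1. Introduction

Latent Gaussian models (LGMs) underlie much of time series analysis, compressed sensing, factor analysis and mixed modelling. With complete data their likelihood is often cheap. One factorization serves all data points, and a stationary series of length $M$ needs only $O(M\log^2M)$ operations (Ammar & Gragg, 1988). Missing entries remove both advantages: every pattern selects its own submatrix, and that submatrix is no longer Toeplitz.

Lin et al. (2023) addressed this with *probabilistic unrolling*, which applies a truncated linear solver to random probes and differentiates through it. A solver step takes quadratic time for dense models and near-linear time for structured ones. However, the answer is approximate, and the number of steps depends on the condition number. The same compromises appear throughout matrix-free Gaussian inference (Stein et al., 2013; Gardner et al., 2018).

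Three questions follow. Does exact EM need one inversion per data point? Can structure make exact answers as cheap as approximate ones? Can a better preconditioner remove the condition number?

**Contributions** We answer the first question unconditionally, and the other two by reductions.

1. *Inversion is unnecessary.* An unrolled solver with a different output layer returns the exact likelihood and gradient. Batched over data points, its cost for dense models is essentially quadratic (Theorem 5.1).
2. *Structure does not give subquadratic exact inference.* A subquadratic algorithm for stationary series with randomly missing entries would refute the $k$-cycle hypothesis (Theorem 5.2). For dense models, no polynomial batch size brings the exponent below $7/4$ unless the hyperclique hypothesis fails (Theorem 5.3).
3. *Missingness is universal for sparse regression.* Improving the condition-number exponent of conjugate gradient for all masked stationary models would improve it for all bounded-degree $\pm1$ least-squares problems (Theorem 5.6).

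The upper bound counts exact arithmetic and uses fast matrix multiplication; we do not claim that it is practical or numerically stable. The first two lower bounds concern inverse-polynomial precision.

## 2. Background: Latent Gaussian Models with Masks

Following Lin et al. (2023), take $N$ independent pairs
$$z_n\sim\mathcal N(\nu,\Gamma^{-1}),\qquad y_n\mid z_n\sim\mathcal N(\Phi z_n+\eta,\Psi^{-1}),$$
with $z_n\in\mathbb R^D$, $y_n\in\mathbb R^M$ and $\Psi=\operatorname{diag}(\psi)$.

**Missing Data** A diagonal 0/1 mask $W_n$ marks the observed entries of $y_n$. Masks are *random* if all their diagonal entries are independent Bernoulli$(p)$, for a fixed $p\in(0,1)$. We write $K_S$ for the principal submatrix of $K$ on a set $S$.

**EM Inference** Put
$$A_n=\Gamma+\Phi^\top W_n\Psi\Phi,\qquad h_n=\Gamma\nu+\Phi^\top W_n\Psi(y_n-\eta).$$
The posterior of $z_n$ has covariance $A_n^{-1}$ and mean $\mu_n=A_n^{-1}h_n$. Up to a known constant, the negative log-likelihood $\mathcal L$ satisfies
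$$2\mathcal L=\sum_{n=1}^N\Big[\log\det A_n-h_n^\top A_n^{-1}h_n-\log\det\Gamma+\nu^\top\Gamma\nu+\sum_{j\text{ observed}}\big(\psi_j(y_{nj}-\eta_j)^2-\log\psi_j\big)\Big].\tag{1}$$
Gradient EM follows the gradient of (1).

**The Seasonal Model** Fix $r$. Let $b_1,\dots,b_r$ be the $r$ smallest primes that are at least $b$. We take $b$ large, so all are at most $2b$. With $M=b_1\cdots b_r$, define
$$y_t=\sum_{j=1}^r\sqrt{\frac{\theta}{rb_j}}\;z^{(j)}_{\,t\bmod M/b_j}+\epsilon_t,\qquad t\in\mathbb Z_M,\tag{2}$$
where all $z$'s and $\epsilon$'s are independent standard normals. This is a sum of $r$ periodic components and white noise.

The covariance is $I+\theta K$, where $K=\frac1r\sum_j\Pi_j$ and $\Pi_j$ averages over residue classes modulo $M/b_j$. Thus $K$ is circulant, $0\preceq K\preceq I$, and multiplication by $K$ costs $O(M)$.

The Chinese remainder theorem identifies $\mathbb Z_M$ with the grid $\prod_j\mathbb Z_{b_j}$. A *line* in direction $j$ is obtained by varying only coordinate $j$. For distinct points,
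$$K(x,x')=\begin{cases}1/(rb_j)&\text{if they lie on a line in direction }j,\\0&\text{otherwise.}\end{cases}\tag{3}$$

**Computational Assumptions** Lower bounds are for randomized word-RAM algorithms. An *evaluator* for the model $\mathcal N(0,I+\theta K)$ receives the masks, a rational $\theta\in[\frac12,1]$ of logarithmic bit length, and a constant $C$. With probability $2/3$, it returns $\mathcal L(\theta)$ for zero data to within $(NM)^{-C}$. An algorithm that returns $\mathcal L'(\theta)$ instead also counts.

Constants in the running time may depend on $C$. The evaluator may fail on a set of masks, independent of $\theta$, that has probability $o(1)$ under random masking. Zero data is only a convenience: in (2), conjugate gradient computes the data term to this precision in near-linear time.

We use two hypotheses from fine-grained complexity.

- *$k$-cycle* (Ancona et al., 2019; Lincoln & Vyas, 2020). For every $\delta>0$ there is a $k$ such that directed $k$-cycles in graphs with $m$ edges cannot be detected in time $O(m^{2-\delta})$.
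- *Hyperclique* (Lincoln et al., 2018). For $k>3$ and $\delta>0$, cliques of size $k$ in 3-uniform hypergraphs with $s$ vertices cannot be detected in time $O(s^{k-\delta})$.

## 3. Method: Exact Unrolling

Probabilistic unrolling reads its answer from the final iterate of a solver. Exact unrolling reads it from the step sizes and search directions.

### 3.1 An Output Layer with No Variance

Let $A\succ0$ have order $D$. Draw a diagonal $\Lambda$ with independent entries uniform on $[1,2]$, and a standard normal vector $v$. Run conjugate gradient on $\tilde A=\Lambda A\Lambda$, starting from $g_0=d_0=v$:
$$\alpha_i=\frac{\|g_i\|^2}{d_i^\top\tilde Ad_i},\qquad g_{i+1}=g_i-\alpha_i\tilde Ad_i,\qquad d_{i+1}=g_{i+1}+\frac{\|g_{i+1}\|^2}{\|g_i\|^2}d_i.\tag{4}$$

**Lemma 3.1.** *Almost surely, steps $0,\dots,D-1$ are well defined on a neighborhood of $A$. On that neighborhood, for every $h$,*
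$$\log\det A=-\sum_{i<D}\log\alpha_i-2\log\det\Lambda,\qquad h^\top A^{-1}h=\sum_{i<D}\frac{(d_i^\top\Lambda h)^2}{d_i^\top\tilde Ad_i}.\tag{5}$$

These identities are classical in substance, and Appendix A gives a proof. Since they hold on a neighborhood, backpropagation through (4) gives exact derivatives from a single probe.

### 3.2 Sharing Work across Masks

The matrices $A_n$ differ only by diagonal masks. Advancing all $N$ solvers by one step therefore takes three products of a shared matrix with a block of $N$ columns. For wide blocks, fast rectangular multiplication makes the cost per column nearly linear in the dimension.

### 3.3 Full Algorithm

**Algorithm 1** ExactUnrolling

1. Draw $\Lambda$ and $v$.
2. Run $D$ steps of (4) for $\Gamma,A_1,\dots,A_N$ together, batching the products with $\Gamma$, $\Phi$ and $\Phi^\top$.
3. Evaluate (1) using (5).
4. Backpropagate through steps 2 and 3.

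**Table 1.** Cost per data point for $M=\Theta(D)$. Here $\omega$ is the matrix multiplication exponent, $\kappa$ is the condition number, and $\tilde O$ hides logarithms.

| | Dense | Toeplitz or Fourier |
|---|---|---|
| Inversion | $D^{\omega+\varepsilon}$ | $D^{\omega+\varepsilon}$ |
| Probabilistic unrolling (approximate, per probe) | $\tilde O(D^2\sqrt\kappa)$ | $\tilde O(D\sqrt\kappa)$ |
| Exact unrolling | $D^{2+\varepsilon}$, large polynomial $N$ | $\tilde O(D^2)$ |
| Conditional lower bound | $D^{7/4-\varepsilon}$, large polynomial $N$ | $D^{2-\varepsilon}$, $N=1$ |

## 4. Related Work

**Inference with Missing Data.** Standard EM inverts a matrix for each missingness pattern, which remains a bottleneck in recent work (Lu et al., 2026). Stein et al. (2013) use probes and preconditioning on incomplete grids. Burke et al. (2026) report that circulant preconditioners deteriorate as gaps multiply. Ghosh et al. (2022) prove fast convergence of backfitting for two crossed factors under conditions on the design. These works study particular algorithms, whereas our reductions apply to all algorithms.

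**Krylov Determinants and Backpropagation.** The orthogonality relations behind (5) are due to Hestenes & Stiefel (1952). Wiedemann (1986) computed determinants by randomly preconditioned Krylov methods. Kaltofen & Pan (1991) differentiated such an algorithm using the theorem of Baur & Strassen (1983). Part (a) of Theorem 5.1 is an instance of this approach. Part (b) combines it with the batching of Lin et al. (2023) and the bound of Lotti & Romani (1983).

**Hardness in Numerical Linear Algebra.** Musco et al. (2018) reduce triangle detection to precise spectral sums, including determinants, of general matrices. Kyng & Zhang (2017) show that several structured linear systems are as hard as general ones. De Loera & Onn (2006) prove universality of tables with prescribed line sums. Our reductions from sparse graphs and sparse regression differ in three ways: (a) the covariance is stationary and independent of the encoded instance, (b) the size exponent tends to one, and (c) the likelihood lower bound holds for random masks.

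**Techniques.** We borrow color-coding (Alon et al., 1995), routing through random intermediate points (Valiant & Brebner, 1981), and sliding windows for hypercliques (Lincoln et al., 2018). The use of multilinearity to reach random inputs follows the spirit of Boix-Adserà et al. (2019).

## 5. Theoretical Analysis

### 5.1 Exact EM without Inversion

Let $\omega(a)$ be the exponent of multiplying a $D\times D$ matrix by a $D\times D^a$ matrix, and put $e(a)=1+\omega(a)-a$. Then $e(1)=\omega$ and $e(2)<2.252$ (Le Gall & Urrutia, 2018). The function $e$ is convex and tends to $2$ as $a\to\infty$ (Lotti & Romani, 1983). Hence $e(a)<\omega$ for every $a>1$, unless $\omega=2$.

**Theorem 5.1.** *For any LGM and any masks, Algorithm 1 almost surely returns the exact likelihood, its gradient, and all posterior means and marginal variances. Count real arithmetic operations and logarithms at unit cost.*

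*(a) Suppose products with $\Gamma,\Phi,\Phi^\top$ are computed from the parameters by an arithmetic circuit of size $\tau\ge M+D$. Then the cost is $O(ND\tau)$.*

*(b) Suppose these matrices are dense, $M=O(D)$, and $N\ge D^a$ with $a\ge1$. Then the cost, including the gradient in all their entries, is $O(ND^{e(a)+\varepsilon})$ for every $\varepsilon>0$.*

*In particular, for every $\varepsilon>0$ there is an $a$ for which the dense cost is $O(D^{2+\varepsilon})$ per data point.*

The proof is in Appendix A. For a Toeplitz covariance $C$, applying Lemma 3.1 directly to $WCW+I-W$ gives $O(M^2\log M)$ operations.

### 5.2 Hardness of Removing the Statistical Error

**Theorem 5.2.** *Fix $r\ge3$, $p\in(0,1)$ and $\delta\in(0,\frac12)$. Let $N=N(M)$ be polynomially bounded. Suppose the seasonal model has an evaluator running in time $O(NM^{2-2/r-\delta})$. Then, for every $k\ge3$, one can decide in time $\tilde O(Nm^{2-\delta})$ whether any of $N$ directed graphs with $m$ edges contains a $k$-cycle, where $M=\tilde O(m^{r/(r-1)})$.*

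*Taking $N=1$ and $r$ large, the $k$-cycle hypothesis rules out time $O(M^{2-\delta})$ for the likelihood, or its gradient, of a stationary series with randomly missing entries.*

This exponent is tight in the same computational model. With $X=(I-\theta K_S)/2$, we have $\|X\|\le\frac12$ and
$$\log\det(I+\theta K_S)=|S|\log2-\sum_{j\ge1}\operatorname{tr}(X^j)/j.$$
Logarithmically many terms suffice. For Toeplitz $K$, applying them to all coordinate vectors takes $\tilde O(M^2)$ time.

For large $N$, Theorem 5.2 says that beating exponent 2 would speed up batches of unrelated cycle instances. We know of no such speedup, but the $k$-cycle hypothesis does not exclude one. The next bound needs only a single-instance hypothesis.

**Theorem 5.3.** *Fix $p\in(0,1)$ and $a,\delta>0$. Under the hyperclique hypothesis, no evaluator handles all dense $0\preceq K\preceq I$ in time $O(NM^{7/4-\delta})$ for all $N\ge M^a$.*

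Both proofs are in Appendix B and use the following notion. A *layering* of $K$ consists of disjoint index sets $V_g$, $g\in\mathbb Z_q$, with $q\ge3$, such that $K$ vanishes between distinct layers that are not cyclically consecutive. A *ring* is a tuple $(x_g\in V_g)_g$ whose weight $\prod_gK(x_g,x_{g+1})$ is nonzero.

The first lemma detects rings using only masks that are each exactly Bernoulli distributed. The second places a graph inside the seasonal kernel.

**Lemma 5.4.** *Fix $q$ and $p$. Let $0\preceq K\preceq I$ have order $n$ and a layering whose rings all have the same known weight $\gamma\ge n^{-O(1)}$. With $O(\log^2n)$ evaluator calls and $\tilde O(n)$ further time, one can decide whether a ring exists. For large $n$, the error probability can be made smaller than any fixed constant.*

**Lemma 5.5.** *Fix $r,k\ge3$, and put $b=\lceil(m\log m)^{1/(r-1)}\rceil$. From a directed graph with $m$ edges, one can construct in time $\tilde O(m)$ a random layering of (3) with $q=2kr$, in which all rings have weight $(r^rM)^{-2k}$. If the graph has no $k$-cycle, there is no ring. Otherwise a ring exists with probability at least $k^{-k}(1-o(1))$.*

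### 5.3 Hardness of Removing the Condition Number

The posterior mean of the observed noise in (2) is $(I+\theta K_S)^{-1}y_S$. We now allow large $\theta$ and a chosen mask.

**Theorem 5.6.** *Fix $r\ge6$. Let $B\in\{0,\pm1\}^{m\times m}$ have at most three nonzeros in each row and column, with $m$ large, and take $b$ as in Lemma 5.5. In expected time $O(M)$ one can find $U\subset S\subset\mathbb Z_M$ with $|U|=m$ such that, for every $\lambda\in(0,1]$ and $\theta=b/\lambda$,*
$$c_r(B^\top B+\lambda I)^{-1}\preceq\lambda^{-1}\big[(I+\theta K_S)^{-1}\big]_{UU}\preceq C_r(B^\top B+\lambda I)^{-1}.\tag{6}$$
*The positive constants depend only on $r$.*

*Consequently, $O(\log(1/\rho))$ solves with $I+\theta K_S$, each with relative energy-norm error $\frac12$ and $O(M)$ extra work, solve a system in $B^\top B+\lambda I$ to relative energy-norm error $\rho$.*

The proof is in Appendix C. The masked covariance has condition number at most $1+b/\lambda$. A solver costing $\tilde O(M\kappa^\beta)$ on all masked stationary models would therefore solve these regression problems in time $m^{1+\varepsilon}\lambda^{-\beta}$, up to logarithms, for every $\varepsilon>0$. Conjugate gradient gives $\beta=\frac12$, and we know of no such bound with smaller $\beta$.

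**Insights on Unrolling** The two approximations in probabilistic unrolling meet different obstacles. Under the $k$-cycle hypothesis, some error in the trace term is unavoidable in subquadratic time, even when every linear solve is easy. The solver depth, in turn, cannot be improved for all masks without progress on unstructured sparse regression.

## 6. Applications

### 6.1 Time Series

The noisy autoregressive model of Lin et al. (2023) has a banded posterior precision, so exact inference takes linear time for fixed order. Theorem 5.2 shows that stationarity alone does not give this speed. It does not exclude fast algorithms for narrower classes, such as smooth kernels.

### 6.2 Bayesian Compressed Sensing

The Hartley transform, a real form of the Fourier transform, diagonalizes $K$. Let $\hat k_d$ be the eigenvalues. Model (2) is then a compressed sensing model with prior variances $\frac12+\theta\hat k_d$ and noise variance $\frac12$, observed by random undersampling. Exact gradients for such models cost $O(D^2\log D)$ operations per signal. For one signal, Theorem 5.2 shows that this exponent is conditionally optimal.

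### 6.3 Factor Analysis and Mixed Models

Theorem 5.1(b) applies to factor analysis with dense loadings and a different mask for each user, when $M=O(D)$. On the grid, (2) is an $r$-way layout with random interactions of order $r-1$, and it has $D=\Theta(M^{1-1/r})$ random effects. For every $r\ge3$, randomly missing cells conditionally force $D^{2-o(1)}$ time, although the complete layout has a closed-form likelihood.

## 7. Conclusion

Exact EM does not need one inversion per data point: essentially quadratic amortized arithmetic suffices for dense models. For a stationary series with random gaps, quadratic time is also necessary under the $k$-cycle hypothesis.

Three problems remain open. One is the gap between $7/4$ and $2$ for batches under single-instance hypotheses. The others are a numerically stable version of Theorem 5.1, and the cost of computing the log-likelihood to constant additive error.

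## A. Proofs for the Upper Bound

### A.1 Lemma 3.1

The determinant of $[v,\tilde Av,\dots,\tilde A^{D-1}v]$ is a polynomial in $(\Lambda,v)$. We first show that it is nonzero.

Take $\Lambda=\operatorname{diag}(t,t^2,\dots,t^D)$ with $t>1$. Since $\lambda_{\min}(A)\Lambda^2\preceq\tilde A\preceq\lambda_{\max}(A)\Lambda^2$, the $i$-th smallest eigenvalue of $\tilde A$ lies in $t^{2i}[\lambda_{\min}(A),\lambda_{\max}(A)]$. For large $t$ these intervals are disjoint. Any $v$ with a nonzero component along each eigenvector then gives a nonzero Vandermonde determinant.

The Krylov matrix is therefore almost surely invertible, and it stays so near $A$. In that case conjugate gradient does not terminate before step $D$. The vectors $g_0,\dots,g_{D-1}$ are nonzero and orthogonal, and the $d_i$ are $\tilde A$-orthogonal.

By (4), the matrix $P=[d_0,\dots,d_{D-1}]$ equals $[g_0,\dots,g_{D-1}]$ times a unit triangular matrix. Hence $(\det P)^2=\prod_i\|g_i\|^2$. Also
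$$P^\top\tilde AP=\operatorname{diag}(d_i^\top\tilde Ad_i).$$
Taking determinants gives $\det\tilde A=\prod_i\alpha_i^{-1}$. Taking inverses gives $\tilde A^{-1}=\sum_id_id_i^\top/(d_i^\top\tilde Ad_i)$. Since $A^{-1}=\Lambda\tilde A^{-1}\Lambda$, (5) follows. ∎

### A.2 Theorem 5.1

Almost surely, Lemma 3.1 holds for all $N+1$ matrices at once. The forward pass is then a straight-line program that equals (1) near the given parameters. Reverse-mode differentiation computes all partial derivatives of such a program at a constant multiple of its cost (Baur & Strassen, 1983; each logarithm contributes one division).

Add dummy inputs, set to zero, to every entry of $h_n$ and every diagonal entry of $A_n$. The corresponding derivatives of $2\mathcal L$ are $-2\mu_{nj}$ and $(A_n^{-1})_{jj}+\mu_{nj}^2$. This gives the means and variances.

There are $D$ steps. Each has $O(N(M+D))$ vector operations and the three shared products. In case (a) these products cost $O(N\tau)$. In case (b), split the columns into blocks of width $\lceil D^a\rceil$. The products then cost $O(ND^{\omega(a)-a+\varepsilon})$, which dominates the vector operations. Multiplying by $D$ proves both bounds. ∎

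## B. Proofs for the Likelihood Lower Bounds

### B.1 Lemma 5.4

*(I) From likelihoods to a trace.* Fix a mask outside the exceptional set, with observed set $S$. Let
$$f(z)=\sum_i\log(1+z\lambda_i),$$
where $\lambda_i\in[0,1]$ are the eigenvalues of $K_S$. The coefficient of $z^q$ is $(-1)^{q+1}\operatorname{tr}(K_S^q)/q$.

Query $f$ at $\theta_i=\frac12+\frac i{2J}$ for $i=0,\dots,J$. Taking medians of $O(\log n)$ calls makes all answers accurate to within $\rho=2n^{-C}$, with probability $1-o(1)$. Let $P$ interpolate the exact values and $\hat P$ the returned values, both with degree at most $J$.

The function $f$ is analytic on $\operatorname{Re}z>-1$, and $|f|\le4n$ on the circle $|\zeta-\frac34|=\frac32$. For $\zeta$ on this circle and $|z|=\frac18$, we have
$$|z-\theta_i|\le\tfrac98,\qquad|\zeta-\theta_i|\ge\tfrac54,\qquad|\zeta-z|\ge\tfrac58.$$
Hermite's remainder formula gives
$$|f(z)-P(z)|=\left|\frac1{2\pi i}\oint\prod_{l=0}^J\frac{z-\theta_l}{\zeta-\theta_l}\,\frac{f(\zeta)\,d\zeta}{\zeta-z}\right|\le10n(0.9)^J.$$
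Lagrange's formula gives
$$|P(z)-\hat P(z)|\le\rho\sum_{i=0}^J\frac{(9/8)^J(2J)^J}{i!\,(J-i)!}\le13^J\rho.$$
By Cauchy's estimate, the error in the coefficient of $z^q$ is at most $8^q$ times the sum of these two bounds. Choose $J=O(\log n)$ and then $C$ large. This determines $\operatorname{tr}(K_S^q)$ to within $2^{-q-1}q\gamma$.

If the evaluator returns derivatives, use the coefficient of $z^{q-1}$ in $f'$. The bound $|f'|\le4n$ holds on the same circle.

*(II) From traces to rings.* Draw independent random masks $w,w'\in\{0,1\}^n$. For $T\subset\mathbb Z_q$, let $w^T$ equal $w'$ on $\bigcup_{g\in T}V_g$ and $w$ elsewhere. Each $w^T$ is itself a random mask. With probability $1-o(1)$, part (I) therefore applies to all $2^q$ of them and estimates
$$F(w^T)=\sum_{x_1,\dots,x_q}\ \prod_{i=1}^qw^T_{x_i}K(x_i,x_{i+1}),\qquad x_{q+1}=x_1.$$

Consider $\sum_T(-1)^{|T|}F(w^T)$. A walk that misses a layer $V_g$ cancels, because adding or removing $g$ from $T$ does not change its term. Every remaining walk meets all $q$ layers. It therefore visits each layer exactly once and visits nothing else.

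If such a walk has nonzero weight, it follows the cyclic order of the layers, from one of $q$ starts and in one of two directions. Hence
$$\sum_T(-1)^{|T|}F(w^T)=2q\gamma Z,\qquad Z=\sum_{\text{rings}}\prod_g(w_{x_g}-w'_{x_g}).$$
The number $Z$ is an integer. Part (I) estimates it to within $\frac14$, so we recover it exactly.

*(III) The test.* If there is no ring, then $Z=0$. Otherwise $Z$ is a nonzero polynomial that is linear in the variables $w_x-w'_x$ of each layer.

These variables are independent, and none takes any single value with probability above $1-\beta$, where $\beta=2p(1-p)$. A nonzero linear form in them is thus nonzero with probability at least $\beta$. Revealing one layer at a time gives $\Pr(Z\ne0)\ge\beta^q$. A constant number of repetitions completes the test. ∎

### B.2 Lemma 5.5

*Construction.* Delete isolated vertices, leaving at most $2m$. Give each vertex a uniform color $c(u)\in\mathbb Z_k$, and keep the edges $(u,v)$ with $c(v)=c(u)+1$. A vertex $u$ has *level* $2c(u)$, and an edge $(u,v)$ has level $2c(u)+1$, both in $\mathbb Z_{2k}$.

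Choose disjoint alphabets $\mathcal A_\ell\subset\{0,\dots,b-1\}$, one per level, each of size $t=\lfloor b/(2k)\rfloor$. Map each vertex and edge of level $\ell$ to an independent uniform point $\pi(\cdot)\in\mathcal A_\ell^r$.

The *route* of $e=(u,v)$ moves from $\pi(u)$ to $\pi(e)$ by overwriting coordinates $1,\dots,r$ in order. It then moves to $\pi(v)$ in the same way. Each of its $2r$ steps lies on a line. We say that $u$ *owns* the first $r$ steps and $v$ owns the last $r$.

Simultaneously discard every edge $e$ for which either of the following holds.

1. Some step of $e$ uses the same line as the same-numbered step of another edge of the same level, and the two steps have different owners.
2. The image of an endpoint of $e$ agrees with the image of a different vertex in at least $r-1$ coordinates.

Sorting finds these edges in time $\tilde O(m)$.

For $0\le j<r$, a point has *type* $(\ell,j)$ if its first $j$ coordinates lie in $\mathcal A_{\ell+1}$ and the rest lie in $\mathcal A_\ell$. Order the $2kr$ types cyclically, with $(\ell+1,0)$ following $(\ell,r-1)$. Each layer consists of the points of one type on surviving routes.

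Distinct nonconsecutive types prescribe different alphabets in at least two coordinates. By (3), we have a layering. A ring uses each direction $2k$ times, so its weight is $\prod_j(rb_j)^{-2k}=(r^rM)^{-2k}$.

*Completeness.* A given $k$-cycle is colored in cyclic order with probability at least $k^{-k}$. In rule 1, the two edges and the two owners are distinct, so the fixed coordinates of the two lines are independent. The lines coincide with probability $t^{-(r-1)}$.

A union bound over both rules shows that a given edge is discarded with probability $O(m/t^{r-1})=o(1)$. If the $k$ edges of the cycle survive, their routes form a ring.

*Soundness.* Take a ring, and let $x^0,\dots,x^{2r}$ be its segment from type $(2i,0)$ to type $(2i+2,0)$. The middle point is $x^r=\pi(e)$ for some surviving edge $e=(u,v)$.

We claim that, for $j=r,\dots,1$, the point $x^j$ is reached after step $j$ of a surviving route with tail $u$. This holds for $j=r$. Suppose it holds for some $j\ge2$. The point $x^{j-1}$ lies on a surviving route of the same level. Since $x^{j-1}$ and $x^j$ differ only in coordinate $j$, the two routes use the same line at step $j$. By rule 1 they have the same tail, which proves the claim.

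Thus $x^0$ agrees with $\pi(u)$ in coordinates $2,\dots,r$. It is the image of a vertex, so rule 2 gives $x^0=\pi(u)$. The same argument, run forward through the second half, gives $x^{2r}=\pi(v)$.

By rule 2 again, the edges obtained from consecutive segments share an endpoint. They form a closed directed walk through all $k$ colors, which is a $k$-cycle. ∎

### B.3 Theorem 5.2

Apply Lemma 5.5 to each graph. The joint covariance of $N$ series is $I+\theta(I_N\otimes K)$. Placing one layering in each block gives a layering of $I_N\otimes K$, to which Lemma 5.4 applies. A constant number of repetitions decides whether some graph has a $k$-cycle.

Since $M=\tilde O(m^{r/(r-1)})$ and $r\ge3$, the total time is
$$\tilde O\big(NM+NM^{2-2/r-\delta}\big)=\tilde O\big(Nm^{3/2}+Nm^{2-\delta}\big).$$
The exponent does not depend on $k$. For $N=1$ this contradicts the $k$-cycle hypothesis. Finally, time $O(M^{2-\delta})$ is $O(M^{2-2/r-\delta/2})$ once $r\ge4/\delta$. ∎

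### B.4 Theorem 5.3

We may assume $a\ge1$ and $\delta<\frac34$. Take a 3-uniform hypergraph on $s$ vertices. Call a tuple of vertices *good* if its entries are distinct and every three of them form a hyperedge.

For each $g\in\mathbb Z_7$, create one coordinate for every 4-tuple $(x_g,\dots,x_{g+3})$ of vertices. Thus $M=7s^4$. Join a tuple of class $g$ to one of class $g+1$ if they agree on their three common positions and the resulting 5-tuple is good. Let $E$ be the symmetric adjacency matrix, and set $K=\frac12(I+E/M)$. Then $0\preceq K\preceq I$.

Choose a constant $J$ with $N=s^J\ge M^a$, and index the data points by $J$-tuples $u$. In block $u$, put a tuple of class $g$ into $V_g$ if its concatenation with $u$ is good. This is a layering of $I_N\otimes K$, and all rings have weight $(2M)^{-7}$.

Any two elements of $\mathbb Z_7$ lie among four consecutive positions. Any three lie among five consecutive positions, because one of their three cyclic gaps has length at least 3. Hence rings correspond exactly to good tuples $(u,x_0,\dots,x_6)$, that is, to ordered cliques of size $J+7$.

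The construction takes $O(NM+M^2)$ time. Lemma 5.4 then detects such a clique in time $\tilde O(NM^{7/4-\delta})=\tilde O(s^{J+7-4\delta})$, contradicting the hypothesis. ∎

## C. Proof of Theorem 5.6

Constants depend only on $r$, and $\asymp$ denotes bounds in both directions. For $x$ supported on $S$, let
$$\mathcal E(x)=\sum_{\text{lines }L}\Big(\sum_{v\in L}x_v\Big)^2.$$
The definition of $K$ gives $b\,x^\top Kx\asymp\mathcal E(x)$.

*(I) Boxes.* Two points $v^0,v^1$ that differ in every coordinate span a *box*. Its corners are $(v_1^{\sigma_1},\dots,v_r^{\sigma_r})$ for $\sigma\in\{0,1\}^r$, and corner $\sigma$ has sign $(-1)^{|\sigma|}$.

For now, treat coordinates as distinct formal symbols. Give column $i$ a *variable box*, spanned by two new points. Give row $c$ a new point $u_c$.

If $B_{ci}$ is the $l$-th nonzero of column $i$, its *port* is a corner of box $i$. This corner has $\sigma$ supported on $\{2l-1\}$ when $B_{ci}=-1$, and on $\{2l-1,2l\}$ when $B_{ci}=1$. The port has sign $B_{ci}$, and ports of one box differ in at least two coordinates.

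The *wire box* $(c,i)$ is spanned by this port, as $v^0$, and by $u_c$. Call the ports and the points $u_c$ *junctions*. Let $S$ consist of all corners that are not junctions. Let $U$ consist of the corners $\sigma=0$ of the variable boxes.

We check when points of $S$ in different boxes are collinear.

- Boxes that share no symbols have corners differing in every coordinate.
- Corners of two wires from the same variable box differ wherever their ports differ, and so in at least two coordinates.
- Two boxes that meet at a junction share only the symbols of that junction. Their other corners are collinear exactly when both are neighbors of the junction in the same direction.

Every line meeting $S$ is therefore of one of two kinds. An *internal line* meets $S$ in two adjacent corners of one box. A *junction line* meets $S$ in one corner from each box at a junction. No line contains more than three points of $S$.

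*(II) Placement.* We need values for the symbols that preserve these incidences. Draw them independently and uniformly from $\{0,\dots,b-1\}$. For two formal points of $S$ at Hamming distance $d\ge1$, the bad event is that their actual distance is less than $\min(d,2)$.

Group the symbols into blocks, one per row and one per column. Each point depends on at most two blocks, and each block affects $O(1)$ points. If two points share no block, their bad event has probability at most $rb^{-(r-1)}$. Otherwise its probability is at most $r/b$. The bad events involving any one block thus have total probability
$$O\big(mb^{-(r-1)}+b^{-1}\big)=o(1).$$

We use the theorem of Moser & Tardos (2010). Suppose numbers $\chi_F\in(0,1)$ satisfy $\Pr(F)\le\chi_F\prod_{F'}(1-\chi_{F'})$, where $F'$ ranges over the other bad events sharing a variable with $F$. Then repeatedly resampling a violated event avoids all bad events after at most $\sum_F\chi_F/(1-\chi_F)$ expected resamplings.

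Each event involves at most four blocks, so $\chi_F=2\Pr(F)$ works for large $m$. This gives $O(m)$ expected resamplings.

To find violations, keep a list of the points on each line. Every bad pair shares a line, and any four points on one line include a bad pair. Each resampling therefore costs $O(1)$, after $O(M)$ initialization.

*(III) The quadratic form.* In each box choose a reference corner in $S$, using the corner in $U$ for variable boxes. Define the *amplitude* of a box as the value of $x$ at this corner times the corner's sign. Write $\xi_i$ for variable amplitudes and $a_{ci}$ for wire amplitudes, so that $\xi=x_U$.

At every $v\in S$, define the deviation
$$\Delta_v=x_v-\operatorname{sign}(v)\cdot(\text{amplitude of the box containing }v).$$

An internal line joins corners $v,v'$ of opposite signs and contributes $(\Delta_v+\Delta_{v'})^2$. The $r$-cube is $r$-connected, so it stays connected after at most three junctions are removed. Since $\Delta$ vanishes at reference corners, the internal lines together contribute $\asymp\|\Delta\|^2$.

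Up to sign and at most three deviations, the sum along a junction line is $B_{ci}\xi_i+a_{ci}$ at a port, and $\sum_ia_{ci}$ at $u_c$. Put $e_{ci}=a_{ci}+B_{ci}\xi_i$. Then $\sum_ia_{ci}=\sum_ie_{ci}-(B\xi)_c$.

Whenever $\|T\|=O(1)$, we have $\|u\|^2+\|v+Tu\|^2\asymp\|u\|^2+\|v\|^2$. All maps here have bounded norm, since they have bounded entries and boundedly many nonzeros per row and column. Applying this fact first to $\Delta$ and then to $e$ gives
$$\mathcal E(x)\asymp\|\Delta\|^2+\|e\|^2+\|B\xi\|^2,\qquad\|x\|^2\asymp\|\Delta\|^2+\|e\|^2+\|\xi\|^2.$$

The values of $\xi$, $e$, and $\Delta$ off the reference corners are free coordinates for $x$. Let $Q=\lambda(I+\theta K_S)=\lambda I+bK_S$ and $H=B^\top B+\lambda I$. Then
$$\min_{x:\,x_U=\xi}x^\top Qx\asymp\xi^\top H\xi.\tag{7}$$
The left side is the quadratic form of the Schur complement of $Q$ onto $U$. Its inverse is $P=[Q^{-1}]_{UU}$, which proves (6).

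*(IV) Solving.* By (6), the iteration $\xi\leftarrow\xi+C_r^{-1}P(v-H\xi)$ contracts the error in the $H$-norm by the factor $1-c_r/C_r$.

To apply $P$ to a residual $g$, extend $g$ by zeros, solve with $Q$, and restrict to $U$. A constant number of refinement steps reduces the solver's relative error from $\frac12$ to any fixed $\rho_0$. By (7), the resulting error in $Pg$ has $H$-norm
$$O(\rho_0)\sqrt{g^\top Pg}=O(\rho_0)\|g\|_{H^{-1}}.$$
Here $\|g\|_{H^{-1}}$ is the current error in the $H$-norm. For small $\rho_0$ the iteration still contracts by a constant factor, so $O(\log(1/\rho))$ iterations suffice. ∎
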